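# Finding the Best Dueler in a Bounded Number of Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that one of $n$ players wins each of its games with probability at least a known $p>1/2$. We must name this player, with error probability at most $\delta$, after a bounded number of adaptively chosen games. When the win probabilities are otherwise unrestricted and may depend on the past, we determine the optimal error exponent for every $n$ and $p$. As $\delta\to0$, the smallest possible bound is $\tau_n\ln(1/\delta)+O(\sqrt{\ln(1/\delta)})$, where $\tau_n$ is the value of an explicit convex program in two variables. It is attained by a gambler's ruin rule in which one player has a bye to the final, and a modification of this rule also minimizes the worst-case expected number of games to first order. For $n\ge5$, we also find the exact constant $\sigma_n$ when the best player wins with probability exactly $p$ and all other games are fair. For a general fixed matrix of win probabilities, we show that the constant lies between $\sigma_n$ and $\tau_n$, whose ratio is $1+O(n^{-2})$ for fixed $p$. Finally, for fixed matrices with $p$ unknown, a knockout tournament with matches of equal length has the best worst-case normalized exponent.

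**Keywords:** dueling bandit; Condorcet winner; fixed budget; error exponent

**MSC:** 62L05; 62F07

## 1. Introduction

There are $n\ge2$ players, and at each stage we select two of them and observe who wins a game between them. An unknown player $i^*$, called the best, wins each of its games with probability at least $p=1/2+\epsilon$, where $\epsilon\in(0,1/2)$ is known. Let $q=1-p$ and $L=\ln(1/\delta)$. We seek the smallest $T$ for which some policy, possibly randomized, never plays more than $T$ games and names $i^*$ with probability at least $1-\delta$. The answer depends on what is assumed about the other players, whom we call the field.

- In an *arbitrary field*, the win probabilities may depend in any way on the earlier pairs and results, provided that $i^*$ always wins with conditional probability at least $p$. This is essentially the adversary model of Adler et al. [2].
- In a *fixed field*, $i$ beats $j$ with an unknown constant probability $p_{i,j}$, where $p_{i^*,j}\ge p$. This is the Condorcet model of Zhang and Ross [1].
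- In an *even field*, $i^*$ wins with probability exactly $p$ and all other games are fair. This is the extremal case in Remark 1 of [1].

Call the three answers $T_{\rm arb}\ge T_{\rm fix}\ge T_{\rm even}$.

Zhang and Ross [1] proposed knockout tournaments made of gambler's ruin matches. Their truncated rule, which may eliminate both players of a match, has the bound $3n(4+L)/(4\epsilon^2)$. Knockout tournaments with matches of fixed length appear in [3,4], and the order $nL$ goes back to Feige et al. [3]. Zhu et al. [5] found the leading constant of the *expected* number of games for a noisy total order. Recent dueling bandit papers give instance-dependent bounds up to logarithmic factors [6], and bounds for a known margin up to universal constants [7].

Exact constants for a bounded number of games are harder to obtain. For two players, the answer is Chernoff's [8]. For adaptive tests of several hypotheses, Nitinawarat et al. [9] give upper and lower bounds and note that finding the exponent is hard even with three hypotheses. In best arm identification, the minimax exponent has been expressed as a limit of multistage optimization problems [10], and optimal policies are known for certain symmetric search problems [11]. We know of no published exact exponent for the present problem with $n\ge3$.

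To describe our results, let
$$C=-\ln(4pq),\qquad K=(p-q)\ln(p/q),\qquad c(s)=-\ln\left(p^sq^{1-s}+q^sp^{1-s}\right),$$
and let $h(a,b)=(a+b)\,c\big(\tfrac a{a+b}\big)$ for $a,b>0$. Define
$$\tau_n=\min\Big\{a+(n-1)b:\ h(a,b)\ge1,\ \ a+(n-2)b\ge\frac{n-1}C\Big\},\tag{1}$$
$$\sigma_n=a+b,\quad\text{where } a=\frac{n-1}C\text{ and } b\text{ solves }h(a,b)=1.\tag{2}$$

In Section 2, we prove that $T_{\rm arb}=\tau_nL+O(\sqrt L)$ for every $n$. We also show that one policy minimizes both the maximal and the worst-case expected number of games to first order.

In Section 3, we prove that $T_{\rm even}=\sigma_nL+O(\sqrt L)$ for $n\ge5$, with the lower bound valid for every $n$. Both constants equal $(n-1)/C+1/K+O(1/n)$, so they determine the constant for the model of [1] to within a relative error $O(n^{-2})$. For large $n$, it is about half that of a knockout tournament with matches of fixed length. We then show that this gain is impossible uniformly over an unknown $\epsilon$. Section 4 concludes.

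Unless stated otherwise, $n$ and $p$ are fixed, $\delta\to0$, and constants in $O(\cdot)$ may depend on $n$ and $p$.

## 2. The Condorcet Winner Model with an Arbitrary Field

Let $m=n-1$ and $\ell=\ln(p/q)$, and let $D(z\|y)$ be the Kullback–Leibler divergence between Bernoulli distributions with means $z$ and $y$. For $0\le s\le1$, let
$$z(s)=p^sq^{1-s}e^{c(s)}\in[q,p],\qquad \alpha(s)=D(z(s)\|p),\qquad\beta(s)=D(z(s)\|q).$$
As $s$ goes from $1/2$ to $1$, $z(s)$ increases from $1/2$ to $p$. Thus $\alpha$ decreases from $C/2$ to $0$, and $\beta$ increases from $C/2$ to $K$.

Direct calculation gives $sD(z\|p)+(1-s)D(z\|q)=c(s)+D(z\|z(s))$. Consequently,
$$h(a,b)=\min_z\{aD(z\|p)+bD(z\|q)\}=a\alpha(s)+b\beta(s),\qquad s=\frac a{a+b}.\tag{3}$$
Hence the symmetric function $h$ is concave and increasing, with gradient $(\alpha(s),\beta(s))$. Evaluating $c(1/2)$, and trying $z=p$ in (3), we obtain
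$$h(a,a)=Ca,\qquad h(a,b)<Kb.\tag{4}$$
In particular, $C<K$, and $c(s)=h(s,1-s)\ge C(1-s)$ for $1/2\le s<1$.

**Lemma 1.** *The minimum in (1) is attained at a point with $a\ge1/C\ge b$. Let $\alpha,\beta$ be evaluated at $s=a/(a+b)$. There are $\nu>0$ and $w\in(0,1]$ such that*
$$\nu\alpha=w,\qquad\nu\beta=1+(m-1)w,\qquad\tau_n=\nu+\frac{m(1-w)}C.\tag{5}$$

**Proof.** By (4) and symmetry, feasible points have $a,b>1/K$, so the minimum is attained. Because $(1/C,1/C)$ is feasible, a minimizer has $a+mb\le n/C$. The second constraint then gives $b\le1/C$, and hence $a\ge1/C$.

The program is convex and strictly feasible. Thus there are multipliers $\nu,\kappa\ge0$, satisfying complementary slackness, with
$$(1,m)=\nu(\alpha,\beta)+\kappa(1,m-1).$$
Clearly $\nu\ne0$. Setting $w=1-\kappa$ gives the first two identities. Taking the inner product with $(a,b)$ and using (3) gives the third. □

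Our policies have the following structure.

**Capital Framework**

- Initially, every player $i$ is alive and has capital $y_i=L$.
- Before a game between alive players $i$ and $j$, choose a number $z\in[q,p]$, called the forecast for $i$.
  - If $i$ wins, add $\ln(p/z)$ to $y_i$ and $\ln(q/z)$ to $y_j$.
  - If $j$ wins, add $\ln(q/(1-z))$ to $y_i$ and $\ln(p/(1-z))$ to $y_j$.
- A player whose capital is at most $0$ is ruined and takes no further part.
- Choose the last player alive.

A game changes a capital by at most $\ell$. It never lowers the winner's capital, so someone is always alive.

**Lemma 2.** *However the pairs and forecasts are chosen, the best player is ruined with probability at most $\delta$. Moreover, if $\lambda_i,\lambda_j>0$ and the forecast is $z\big(\lambda_i/(\lambda_i+\lambda_j)\big)$, then the game lowers $\lambda_iy_i+\lambda_jy_j$ by exactly $h(\lambda_i,\lambda_j)$, whoever wins.*

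**Proof.** Suppose that the best player has forecast $z$ and wins with conditional probability $p'\ge p$. The game multiplies $e^{-y_{i^*}}$ by a factor with mean
$$p'\frac zp+(1-p')\frac{1-z}q.$$
This equals $1$ at $p'=p$, and it is nonincreasing in $p'$ because $z\le p$. So $e^{-y_{i^*}}$ is a positive supermartingale starting at $\delta$. By Ville's inequality [12], it reaches $1$ with probability at most $\delta$.

For the second claim, let $s=\lambda_i/(\lambda_i+\lambda_j)$. The two possible changes in $sy_i+(1-s)y_j$ are $\ln\big(p^sq^{1-s}/z(s)\big)$ and $\ln\big(q^sp^{1-s}/(1-z(s))\big)$. Both equal $-c(s)$. □

**Remark 1.** Call the rule that always uses $z=1/2$, with any pairing, the *Fair Rule*. Each of its games lowers the total capital by $C$. Started from capitals $y_i$, it therefore plays at most
$$\frac1C\sum_{i\text{ alive}}(y_i+\ell)\tag{6}$$
games. Thus $T_{\rm arb}\le n(L+\ell)/C$ for all $n,p,\delta$. Because $C\ge4\epsilon^2$, the coefficient of $L$ is at most a third of that in the bound of [1].

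### 2.1. A Gambler's Ruin Rule with a Bye

The Fair Rule spends about $L/C$ games per player. We can do better by keeping one player out until only one opponent remains. Let $(a,b)$ be the minimizer in Lemma 1, and let $\eta=L^{-1/2}$.

**Bye Rule**

- Give one alive player a bye to the final and the weight $b$. At each stage, let $A$ be the set of the other alive players.
- Give each $i\in A$ the weight $\lambda_i=b+(a-b)\pi_i$, where $\pi_i=e^{\eta y_i}/\sum_{j\in A}e^{\eta y_j}$.
- If $|A|\ge2$, the two richest members of $A$ play the next game. If $|A|=1$, its member plays the player with the bye.
- Use the forecast of Lemma 2 for the weights of the two players.

The analysis uses the exponential smoothing of a maximum that is familiar from online prediction [13].

**Lemma 3.** *Started from any set of alive players with capitals $y_i=O(L)$, the Bye Rule plays at most*
$$b\sum_iy_i+(a-b)\max_iy_i+O(\sqrt L)$$
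*games. In particular, from the initial state it plays at most $\tau_nL+O(\sqrt L)$ games.*

**Proof.** We first show that the weights of the pair that plays satisfy $h\ge1$. If $|A|=1$, they are $(a,b)$, and this holds by (1).

Otherwise, label the two richest members of $A$ as $1$ and $2$. Since $\pi_1\ge1/m$, we can write $\pi_1=t+(1-t)/m$ with $0\le t\le1$. Then $\pi_2\ge(1-\pi_1)/(m-1)=(1-t)/m$. Let $\mu=b+(a-b)/m$, which is at least $1/C$ by (1). Coordinatewise,
$$(\lambda_1,\lambda_2)\ge t(a,b)+(1-t)(\mu,\mu).$$
Monotonicity and concavity give $h(\lambda_1,\lambda_2)\ge t+(1-t)C\mu\ge1$.

Now let
$$\Phi=b\sum_iy_i+\frac{a-b}\eta\ln\sum_{i\in A}e^{\eta y_i},$$
where the first sum is over the players alive at the start. If a game changes the capitals by $\Delta_i\in[-\ell,\ell]$, Hoeffding's lemma gives
$$\frac1\eta\ln\sum_{i\in A}\pi_ie^{\eta\Delta_i}\le\sum_{i\in A}\pi_i\Delta_i+\frac{\eta\ell^2}2.\tag{7}$$
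Removing a ruined player from $A$ does not increase $\Phi$. By Lemma 2, $\Phi$ therefore falls by at least $1-O(\eta)$ from one game to the next.

Before every game, $\Phi\ge-bn\ell$. Initially, $\Phi\le b\sum_iy_i+(a-b)(\max_iy_i+\eta^{-1}\ln n)$. The result follows. □

### 2.2. A Matching Lower Bound

An *environment* specifies the win probabilities in each game, given the pair and the past. Let $Q,P_1,\dots,P_n$ be environments whose win probabilities all lie in $[q,p]$, with $i$ the best player under $P_i$. The *cost* of a game to player $i$ is $D(z\|z')$, where $z$ and $z'$ are the conditional probabilities of a given result of that game under $Q$ and $P_i$. Costs are added over games.

The next lemma is a standard change of measure. By adding games that are ignored, we may assume that a policy plays exactly $T\ge 1$ games.

**Lemma 4.** *Suppose that, on every path, at least two players have total cost at most $B$ after $T$ games. Then*
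$$\max_iP_i(\text{error})\ge\frac1{2n}\exp\left(-B-\ell\sqrt{2nT}\right).$$

**Proof.** Under $Q$, the difference between $\ln(dQ/dP_i)$ and the cost of $i$ is a martingale whose increments have variance at most $\ell^2$. By Chebyshev's inequality, with $Q$-probability at least $1/2$, none of these $n$ differences exceeds $\ell\sqrt{2nT}$ at time $T$.

At least one player of cost at most $B$ is not chosen. Hence, for some $i$, there is an event of $Q$-probability at least $1/(2n)$ on which $i$ is not chosen and $dP_i/dQ\ge\exp(-B-\ell\sqrt{2nT})$. □

It remains to keep two players in contention against every policy, an idea that goes back to Berlekamp's bounds for coding with feedback [14]. We make games fair for as long as possible, and favor a player only when the second contender would otherwise be lost.

**Theorem 1.** *For every $n\ge2$ and $1/2<p<1$,*
$$T_{\rm arb}=\tau_nL+O(\sqrt L).$$
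*Equivalently, the smallest worst-case error probability with $T$ games in an arbitrary field is $\exp(-T/\tau_n+O(\sqrt T))$.*

**Proof.** Lemmas 2 and 3 give the upper bound. For the lower bound, take $s,\alpha,\beta,\nu,w$ from Lemma 1, and let
$$B=\frac T{\tau_n},\qquad\theta=\frac\alpha{\alpha+\beta}=\frac w{1+mw}\le\frac1n.$$

Under $Q$, each game will either be fair or will *favor* one participant, who then wins with probability $z(s)$. Let $P_i$ agree with $Q$, except that $i$ wins each of its games with probability $p$. A fair game costs each participant $C/2$. Any other game costs the favored player $\alpha$ and its opponent $\beta$. Nonparticipants pay nothing, and the cost of a game does not depend on its result.

Let $r_i$ be $B$ minus the current cost of $i$, and let $S=\sum_ir_i$. Call $i$ *safe* if
$$r_i\ge\theta S-\beta.$$
Everyone is safe initially. Define $Q$ as follows.

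- If a fair game would leave at least two players safe, the game is fair.
- Otherwise, favor a safe participant, choosing the one with the smaller $r_i$ if both are safe. (If neither is safe, which we will see does not occur, favor either.)

*Step 1: the first $F_0=\lfloor m(1-w)B/C\rfloor$ games are fair.* Suppose that game $F$ is the first that is not fair. Had it been fair, we would have had $S=nB-CF$, with at least $m$ players unsafe. Every $r_i$ is at most $B$, so $S<B+m\theta S$. Because $1-m\theta=1/(1+mw)$, this says that $S<(1+mw)B$. Hence $CF>m(1-w)B$.

*Step 2: $S\ge0$ before every game.* By (5), $T-1-F_0\le\nu B$. So, before the last game, $S$ has fallen by at most
$$CF_0+(\alpha+\beta)\nu B\le m(1-w)B+(1+mw)B=nB.$$

*Step 3: at least two players are always safe.* We use induction, and only need to consider a game that is not fair. Such a game lowers the level $\theta S-\beta$ by exactly $\alpha$. Thus safe nonparticipants stay safe, as does a safe player who is favored.

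At most one nonparticipant is safe, since otherwise the game would be fair. If exactly one is, then some participant is also safe, and the claim follows.

If no nonparticipant is safe, then both participants are. Each of the other $n-2$ players has $r_i<\theta S$. By Step 2 and $n\theta\le1$, the participant who is not favored has
$$r_i\ge\frac{S-(n-2)\theta S}2\ge\theta S.$$
This player is still safe after paying $\beta$, which completes the induction.

After the last game, $S\ge-(\alpha+\beta)$, so two players have cost at most $B+\alpha+\beta$. Lemma 4 now gives $L\le T/\tau_n+O(\sqrt T)$ for every policy with error probability at most $\delta$. □

### 2.3. Modified Bye Rule

The criterion in [1] is the expected number of games. Consider the fixed fields in which the players are totally ordered and the better player wins each game with probability $p$. Any policy with error probability at most $\delta$ on all of these fields plays, on one of them, at least
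$$\frac{n-1}K\ln\frac1{4\delta}\tag{8}$$
games in expectation ([5], proof of Theorem II.3). We attain this bound to first order without giving up Theorem 1. As in verification methods [15], we first guess the answer and then check it.

**Modified Bye Rule**

- Run the Fair Rule with initial capitals $\sqrt L$, and call its winner the candidate. Then revive all players and reset their capitals to $L$.
- The candidate plays a match against each other player in turn, with forecast $p$ for the candidate. The candidate's capital is then constant, and the opponent's moves by $\pm\ell$.
- A match ends when the opponent is ruined. If instead, after $t$ games of the match, the opponent is alive with capital above $L+\sqrt L-t/b$, abandon the matches and finish with the Bye Rule from the current capitals.

**Theorem 2.** *In an arbitrary field, the Modified Bye Rule has error probability at most $\delta$, never plays more than $\tau_nL+O(\sqrt L)$ games, and plays at most $(n-1)L/K+O(\sqrt L)$ games in expectation.*

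**Proof.** Lemma 2, applied after the reset, bounds the error probability. By (6), the first stage takes $O(\sqrt L)$ games.

Suppose that a match stops after $t$ games with the opponent holding $y\ge-\ell$. It had not stopped one game earlier, so
$$y\le L+\sqrt L-(t-1)/b+\ell.$$
The matches therefore use at most $b\big(nL-\sum_{i\text{ alive}}y_i\big)+O(\sqrt L)$ games, and leave all capitals at most $L+O(\sqrt L)$. Adding the bound of Lemma 3 gives $(a+mb)L+O(\sqrt L)$.

The candidate is the best player with probability at least $1-e^{-\sqrt L}$. In that case, the increments of an opponent's capital have conditional mean at most $-K$. By optional stopping, each match then has expected length at most $(L+\ell)/K$.

Also, $K>1/b$ by (1) and (4). So the opponent's capital plus $t/b$ has bounded increments whose conditional means are at most a negative constant. For some constant $\gamma>0$, the exponential of $\gamma$ times this process is a supermartingale. A match is therefore abandoned with probability at most $e^{-\gamma\sqrt L}$. Because the rule never plays more than $O(L)$ games, the exceptional events add $o(1)$ to the expectation. □

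## 3. Models with Fixed Win Probabilities

The environments in the proof of Theorem 1 change with the history. We now show that fixed probabilities, and even complete knowledge of the field, help very little.

### 3.1. The Even Field

In this subsection, $a=m/C$ and $h(a,b)=1$, so that $\sigma_n=a+b$. Such a $b$ exists and is unique because $h(a,\cdot)$ increases from $0$ and $h(a,1/C)\ge1$. By (4), $1/K<b\le1/C$. Let $P_i$ be the even field in which $i$ is best.

**Lemma 5.** *For every $n\ge2$, $T_{\rm even}\ge\sigma_nL-O(\sqrt L)$.*

**Proof.** Evaluate $\alpha,\beta$ at $s=a/(a+b)$, and let $\nu=1/\beta$, $w=\alpha/\beta\in(0,1]$, and $B=T/\sigma_n$. Since $a\alpha+b\beta=1$,
$$\sigma_n=\nu+m(1-w)/C.$$

Under $Q$, let the games be fair until the first time $F\ge0$ at which $m$ players have cost at least $(1-w)B$. If this time is never reached, two players finish with cost below $B$.

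Otherwise, let $k$ and $j$ have the smallest and second smallest costs at time $F$. Let $\xi$ be the minimum of $(1-w)B$ and the cost of $k$. The costs of $j$ and $k$ are then at most $(1-w)B+C/2$ and $\xi+C/2$, respectively. The costs add up to $CF\ge m(1-w)B+\xi$, and so
$$T-F\le\nu B-\xi/C.\tag{9}$$

Choose $s'\in[1/2,1)$ so that $\alpha'=\alpha(s')$ and $\beta'=\beta(s')$ have ratio $\alpha'/\beta'=wB/(B-\xi)$, a number in $(0,1]$. Let $N=(B-\xi)/\beta'$, so that $N\alpha'=wB$. By (3) and $c(s')\ge C(1-s')$,
$$Nc(s')=s'wB+(1-s')(B-\xi)=\nu B\big(s'\alpha+(1-s')\beta\big)-(1-s')\xi\ge c(s')\big(\nu B-\xi/C\big).$$
Thus, by (9), at most $N$ games remain.

After time $F$, let $j$ win each of its games with probability $z(s')$, and let all other games be fair. A game costs $j$ at most $\alpha'$. Its cost to $k$ is one of $\beta'$, $D(z(s')\|1/2)$, $C/2$ and $0$, each of which is at most $\beta'$. Both players therefore finish with cost at most $B+C/2$, and Lemma 4 applies. □

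In an even field, a lopsided game is also evidence against the players who are not in it. We therefore extend the Capital Framework. When the forecast for $i$ is $z$, each alive nonparticipant receives $-\ln(2z)$ if $i$ wins and $-\ln(2(1-z))$ if $i$ loses. These amounts are at most $\ell$ in absolute value.

Under $P_k$, each game now multiplies $e^{-y_k}$ by the ratio of the forecast probability of the result to its true probability. So $e^{-y_k}$ is a martingale, and the best player is still ruined with probability at most $\delta$.

Let $x=\ell/2$. Then
$$C=2\ln\cosh x,\qquad K=2x\tanh x,\qquad \ln(2p)=x-C/2,\qquad\ln(2q)=-x-C/2.$$
Suppose that the alive players have weights adding up to $\sigma_n$, and that the two participants have weights $u$ and $v$. Let the forecast for the first be
$$z=\frac{e^{tx}}{2\cosh(tx)},\qquad t=\frac{u-v}{\sigma_n}.\tag{10}$$
Substitution shows that, whoever wins, the weighted sum of the capitals falls by
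$$H(u,v)=\frac C2(u+v)-\sigma_n\ln\cosh\frac{x(u-v)}{\sigma_n}.$$
The function $H$ is concave, and it is increasing in $v$ for $v\le u$. Also, $H(a,b)=h(a,b)=1$ and $H(1/C,1/C)=1$.

**Lemma 6.** *If $n\ge5$, then for $1/C\le u\le a$,*
$$\max\Big\{H(u,b),\ H\Big(u,\frac{a-u}{m-1}\Big)\Big\}\ge1.$$

**Proof.** We first show that
$$2x^2\Big(\frac1C-\frac1K\Big)=\frac{x^2}{\ln\cosh x}-\frac x{\tanh x}\le1.\tag{11}$$
With $t=\tanh x$, this says that $\ln\cosh x-x^2t/(x+t)\ge0$. This expression tends to $0$ as $x\to0$, and its derivative is
$$\frac{t^3-x^3(1-t^2)}{(x+t)^2}.$$
It thus suffices to have $\sinh^3x\ge x^3\cosh x$, which is Lazarević's inequality. Indeed, $\sinh x\,(\cosh x)^{-1/3}$ has derivative $\frac23(\cosh x)^{2/3}+\frac13(\cosh x)^{-4/3}$, which is at least $1$ by the inequality of the arithmetic and geometric means. This proves (11).

Let $d=1/C-b\ge0$ and $g(y)=H(b+y,b)$. By (11), $2x^2d\le1$. Using $\ln\cosh y\le y^2/2$ and $C\sigma_n\ge m\ge4$, we obtain
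$$g(4d)\ge1+d\Big(C-\frac{8x^2d}{\sigma_n}\Big)\ge1.$$
Now $g$ is concave, $g(a-b)=1$, and $4d\le md=a-mb\le a-b$. Hence $g(md)\ge1$.

In other words, $H(u_0,b)\ge1$ at $u_0=a-(m-1)b$, where the two expressions in the lemma coincide. Both are concave in $u$. The first equals $1$ at $u=a$, so it is at least $1$ on $[u_0,a]$. The second equals $1$ at $u=1/C$, so it is at least $1$ on $[1/C,u_0]$. □

**Even Field Rule**

- While player $n$ is alive, give it weight $b$. Let $A$ be the set of the other alive players, and give $i\in A$ weight $a\pi_i$, with $\pi_i$ as in the Bye Rule.
- The two players of largest weight play, with forecast (10).
- If player $n$ is ruined, finish with the Fair Rule.

**Theorem 3.** *For every $n\ge5$ and $1/2<p<1$,*
$$T_{\rm even}=\sigma_nL+O(\sqrt L).$$

**Proof.** By Lemma 5, it suffices to bound the number of games of the Even Field Rule. While player $n$ is alive, the largest weight $u$ in $A$ satisfies $a\ge u\ge a/m=1/C\ge b$. The second largest weight overall is at least $\max\{b,(a-u)/(m-1)\}$. By Lemma 6, the pair that plays has $H\ge1$. By (7),
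$$\Phi=by_n+\frac a\eta\ln\sum_{i\in A}e^{\eta y_i}$$
falls by at least $1-O(\eta)$ per game. It starts at $\sigma_nL+O(\sqrt L)$ and is positive before each of these games.

If player $n$ is ruined and play continues, then by (6) the number of further games is at most
$$\frac mC\Big(\max_{i\in A}y_i+\ell\Big)\le\Phi+O(1).$$
The total is therefore at most $\sigma_nL+O(\sqrt L)$. □

### 3.2. General Fixed Fields

**Corollary 1.** *For every $n\ge2$,*
$$\sigma_nL-O(\sqrt L)\le T_{\rm fix}\le\tau_nL+O(\sqrt L).$$
*For fixed $p$ and $n\to\infty$, both $\sigma_n$ and $\tau_n$ equal*
$$\frac{n-1}C+\frac1K+O\Big(\frac1n\Big),$$
*and hence $\tau_n/\sigma_n=1+O(n^{-2})$.*

**Proof.** The first claim follows from Theorem 1 and Lemma 5. We have $\tau_n\ge\sigma_n>m/C+1/K$, so it remains to bound $\tau_n$ from above.

Because $c$ is smooth, with $c(1)=0$ and $c'(1)=-K$, there is a constant $M$ depending only on $p$ such that $h(a,b)\ge Kb-Mb^2/a$ for all $a,b>0$. Take $b=1/K+M'/n$ and $a=m/C-(m-1)b$. Then $a/n\to1/C-1/K>0$. If the constant $M'$ is large enough, $(a,b)$ is therefore feasible in (1) for all large $n$. Hence $\tau_n\le a+mb=m/C+b$. □

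**Remark 2.** The same bounds hold for every class of environments between the even and the arbitrary field. One such class consists of the Bradley–Terry–Luce matrices $p_{i,j}=v_i/(v_i+v_j)$ in which the largest value is at least $p/q$ times every other. Assuming this structure can therefore save only a fraction $O(n^{-2})$ of the games as $\delta\to0$.

**Remark 3.** As $\epsilon\to0$, $c(s)/(2\epsilon^2)\to4s(1-s)$. Solving (1) and (2) in this limit gives
$$2\epsilon^2\sigma_n\to\frac{(n-1)^2}{2n-3},\qquad 2\epsilon^2\tau_3\to\frac{3+2\sqrt2}4,\qquad 2\epsilon^2\tau_n\to\frac{(n-1)(2n-3)}{4(n-2)}\quad(n\ge4).$$
Table 1 compares these values with those of earlier rules.

**Table 1.** Coefficient of $L/(2\epsilon^2)$ in the maximal number of games, in the limit $\epsilon\to0$.

| | $n=4$ | $n=8$ | $n=16$ | $n=32$ |
|---|---|---|---|---|
| Bound for the truncated rule of [1] | 6 | 12 | 24 | 48 |
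| Knockout, matches of fixed length | 3 | 7 | 15 | 31 |
| Bye Rule ($\tau_n$) | 1.875 | 3.792 | 7.768 | 15.758 |
| Lower bound for fixed fields ($\sigma_n$) | 1.800 | 3.769 | 7.759 | 15.754 |

### 3.3. An Unknown Margin

Our rules use the value of $\epsilon$, and we now show that some such knowledge is needed. For a matrix $P$ with a Condorcet winner $i^*$, let $\epsilon(P)=\min_{j\ne i^*}p_{i^*,j}-1/2$. We consider all $P$ with $0<\epsilon(P)<1/2$, and let $C(P)=-\ln(1-4\epsilon(P)^2)$. Given one policy for each $T$, playing at most $T$ games, define
$$E(P)=\liminf_{T\to\infty}-\frac1T\ln P(\text{error}).$$
When $\epsilon(P)$ is known, Remark 1 gives $E(P)/C(P)\ge1/n$.

**Proposition 1.** *For every $n\ge2$, the largest value of $\inf_PE(P)/C(P)$ over policies that do not depend on $P$ is $1/(2(n-1))$. It is attained by a knockout tournament whose $n-1$ matches have equal length.*

**Proof.** Let each match be decided by a majority of $g$ games, where $g$ is the largest odd integer not exceeding $T/m$. The best player loses a match with probability at most $e^{-gC(P)/2}$, by Chernoff's bound. Thus $E(P)\ge C(P)/(2m)$.

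The converse is a change of measure in the spirit of [16]. Fix a small $\rho>0$, let $\epsilon_i=\rho^{n+1-i}$, and define $P$ by $p_{i,j}=1/2+\epsilon_i$ for $i<j$. Player $1$ is best. We may assume that it is chosen with probability tending to $1$, since otherwise $E(P)=0$.

Let $N_j$ count the games between $j$ and players with smaller labels. Because $\sum_{j\ge2}N_j\le T$, some $j\ge2$ has $\mathbb E_P[N_j]\le T/m$ for infinitely many $T$. Obtain $P'$ from $P$ by letting $j$ beat every $i<j$ with probability $1/2+\epsilon_j$. Then $j$ is best under $P'$, and $\epsilon(P')=\epsilon_j$. For these $T$, the chain rule and the data processing inequality give
$$\frac Tm\,D\big(\tfrac12-\rho\epsilon_j\,\big\|\,\tfrac12+\epsilon_j\big)\ge P(\text{choose }1)\ln\frac1{P'(\text{choose }1)}-\ln2.$$
Choosing $1$ is an error under $P'$, so $E(P')\le D\big(\frac12-\rho\epsilon_j\|\frac12+\epsilon_j\big)/m$. As $\rho\to0$, this divergence is $(2+o(1))\epsilon_j^2$, whereas $C(P')=(4+o(1))\epsilon_j^2$, for each of the finitely many $j$. The result follows. □

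## 4. Conclusions

For a known margin, we have found the optimal error exponent for identifying the best player in a bounded number of games, for every $n$ in an arbitrary field and for $n\ge5$ in an even field. In an arbitrary field, an optimal policy gives one player a bye to the final and repeatedly matches the two leaders among the rest. After a small modification, it is also first-order optimal for the worst-case expected number of games, so no trade-off between the two criteria is needed. Its gain over a knockout tournament with matches of fixed length approaches a factor of two for large $n$, and no policy achieves any such gain uniformly over an unknown margin.

Two cases remain open. For the even field with $n=3$ or $4$, we have only the bounds $\sigma_n$ and $\tau_n$. For general fixed fields with $n\ge3$, we have located the constant in $[\sigma_n,\tau_n]$, an interval of length $O(1/n)$, but have not found its exact value.
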